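\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Learning Parities with Depth-Three but Not Depth-Two Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Depth separation theorems usually concern expressivity: the shallow network fails because it cannot approximate the target. We show that depth can give an exponential advantage in training even when the target is itself a small depth-two network. Our targets are parities, the labels are noiseless, and the input distribution is within a factor $1\pm 1/n$ of uniform. Gradient descent on all the layers of a fully connected, randomly initialized depth-three ReLU network learns these distributions in polynomial time. In contrast, every method that uses noisy square-loss gradients of depth-two networks needs exponentially many steps to do noticeably better than guessing. This holds for any initialization and update rule, even with exponential width and exponentially small noise. We prove a similar separation for the logistic loss with bounded logits. We also show that no such lower bound is possible when the input distribution is the same for all targets.
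\end{abstract}

\section{Introduction}

The standard theoretical explanation for the value of depth is expressivity. Some functions are computed by small deep networks and cannot be approximated by small shallow ones \cite{ES,Tel,Dan}, and some of these functions can also be learned by gradient descent \cite{SL,RZG,NDL}.

This explanation says nothing about targets that a shallow network \emph{can} represent. Yet depth seems to help for such targets too. For example, shallow networks that imitate a trained deep network can reach accuracies that they do not reach when trained directly \cite{BC}. Such an effect is hard to prove, because the usual lower bounds for gradient methods do not see depth. A statistical query (SQ) lower bound, for instance, rules out the deep network together with the shallow one.

Daniely and Malach \cite{DM} used parities, under an input distribution that leaks the relevant bits, to separate depth-two networks from linear methods. They asked for a family of distributions that gradient descent learns at depth three and that cannot be learned at depth two. Is there such a family on which depth two has no approximation error at all?

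We show that there is, and that the targets can again be parities, which $k$ ReLU neurons compute exactly. A fully connected depth-three network with Gaussian initialization learns our family in polynomial time. On the other hand, noisy square-loss gradients of depth-two networks carry exponentially little information about the target, wherever they are evaluated. So one extra layer achieves what exponential width, a better initialization and a better optimizer cannot.

The idea is to multiply the leak by a \emph{mask}, a function of irrelevant bits that is almost uncorrelated with every depth-two gradient. The distribution also contains a weak \emph{hint}, which is the same for all targets. Networks of both depths can see the hint. A depth-three network stores it in the pre-activations of its second hidden layer. The ReLU gates of this layer then correlate with the mask, and the next gradient step reads the leak.

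\subsection{Related Work}

Separations in approximation go back to threshold circuits \cite{HMPST}; see \cite{MCPZ,ES,Tel,Dan,Saf} for neural networks. Separations that come with a training guarantee for the deeper network appear in \cite{MS,SL,RZG,NDL,RWL}, and \cite{POWSS} separates the sample complexity of norm-based learning rules. To our knowledge, the superpolynomial lower bounds in this line all use targets that are expensive to approximate at the smaller depth. Dandi et al.\ \cite{DPZK} study the computational advantage of depth for hierarchical Gaussian targets, and describe unconditional lower bounds for gradient-trained two-layer networks as an open problem. Ren et al.\ \cite{RDKL} prove the positive half of a conjectured separation for random hierarchy models. Depth can also accelerate the training of linear networks \cite{ACH}, where the shallow problem is already convex.

Our lower bound is for a target that the shallow network realizes exactly, and for a problem that is easy for SQ algorithms. It therefore follows neither from inapproximability nor from the architecture-independent bounds of \cite{Kea,SSS,AS}. Deep networks with a specially designed structure and initialization can emulate any SQ algorithm \cite{AS,AKMSS}. Our positive result uses an ordinary architecture with independent Gaussian weights. Distributions that leak a parity are studied further in \cite{MKAS,PDS}.

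We borrow several tools. The use of a large step with strong weight decay, followed by a nearly convex phase, comes from \cite{DM}. That one step on the middle layer applies a kernel operator to the labels is the mechanism of \cite{NDL}. Lemmas~\ref{lem:mask} and~\ref{lem:ridge} are versions of the classical discrepancy argument for threshold gates \cite{HMPST,Nis}. Theorem~\ref{thm:fixed} uses the weak regularity argument of \cite{FK,TTV}, and is close in spirit to \cite{Szo}.

\section{Problem Setting}

Let $n\ge4$ be even, let $d=3n$, and let $\cX=\{\pm1\}^d$ and $\cY=\{\pm1\}$. We split an input as $x=(a,b,z)$ with $a,b,z\in\{\pm1\}^n$. We write $\E_U$ for expectation under the uniform distribution, and $\norm{\cdot}$ for the Euclidean or Frobenius norm. The loss is either the square loss $\ell(\hat y,y)=\frac12(\hat y-y)^2$ or the logistic loss, scaled as $\ell(\hat y,y)=2\ln(1+e^{-y\hat y})$. In both cases $\ell$ is convex in $\hat y$, its derivative $\ell'$ is $1$-Lipschitz, and $\ell'(0,y)=-y$. We put $L_\cD(g)=\E_{\cD}\,\ell(g(x),y)$. The classification error of $g$ is at most $2L_\cD(g)$.

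\paragraph{The Class $\cF$.}
Fix an odd $k$ with $3\le k<n$. For $A\subset[n]$ of size $k$, define
\[
f_A(x)=\prod_{l\in A}z_l,\qquad s_A(x)=\sum_{l\in A}z_l,\qquad p(x)=\ip{a,b},\qquad M(x)=\cos\frac{\pi p(x)}4 .
\]
Note that $p$ is always even and $s_A$ is always odd. We call $s_A$ the leak, $M$ the mask and $p$ the hint. Let
\[
r_A=n^{-5}p+n^{-2}Ms_A .
\]
Then $|r_A|\le 1/n$ and $\E_U[f_Ar_A]=0$. The distribution $\cD_A$ draws $x$ with probability $2^{-d}(1+f_A(x)r_A(x))$ and sets $y=f_A(x)$. Let $\cF=\{\cD_A:|A|=k\}$. For every function $\varphi$ on $\cX$,
\begin{equation}\label{eq:corr}
\E_{\cD_A}[y\varphi(x)]=\E_U[(f_A+r_A)\varphi].
\end{equation}
With $\sigma(t)=\max\{t,0\}$, the target is a depth-two network with $k$ neurons:
\[
f_A=-1+\sigma(s_A+k)+2\sum_{j=1}^{k-1}(-1)^j\sigma(s_A+k-2j).
\]

\paragraph{The gradient oracle.}
Both depths access the data in the same way. Given a network with parameters $\theta$, the \emph{$(m,\tau)$-oracle} averages $\nabla_\theta\ell(g_\theta(x),y)$ over $m$ fresh examples and adds $N(0,\tau^2I)$ noise. The value $m=\infty$ stands for the population gradient.

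\paragraph{Depth-two methods.}
A depth-two network is a function $g(x)=u_0+\sum_i u_i\sigma_i(\ip{w_i,x}+c_i)$, where the activations $\sigma_i$ may differ between neurons. It has \emph{size} $B\ge1$ if:
\begin{itemize}
\item it has at most $B$ neurons, and $|u_i|\le B$ for all $i\ge0$;
\item each $\sigma_i$ and $\sigma_i'$ has absolute value and total variation at most $B$ on an interval that contains the pre-activations of neuron $i$.
\end{itemize}
For example, a ReLU network whose width and parameters are bounded by $R\ge1$ has size $(d+1)R$. Sigmoid, GELU and sine networks also have size polynomial in $d$ and $R$.

A \emph{depth-two method} with size $B$ and $T$ steps queries the oracle at $T$ networks of size $B$. Each network is an arbitrary, possibly randomized, function of the earlier answers. The method then outputs an arbitrary classifier $\hat f:\cX\to\cY$. It knows everything except $A$, and its computation is unrestricted. This covers any initialization, step sizes and parameter regularizer, as well as momentum, adaptive methods, restarts, pruning and adding neurons.

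\paragraph{The training algorithm.}
At depth three we train the fully connected ReLU network
\[
g(x)=\ip{u,\sigma(h(x))},\qquad h(x)=V\sigma(Wx)+c,
\]
where $W\in\R^{N\times d}$, $V\in\R^{q\times N}$ and $c,u\in\R^q$. All parameters are initialized independently. Each weight is a centered Gaussian with variance $q^{-2}/\text{fan-in}$, and each bias is $N(0,1)$. Step $t$ obtains an answer $\widehat\nabla$ from the oracle and updates all the layers with a common step size $\eta_t$ and weight decay $\lambda_t$:
\[
(W,V,u)\leftarrow(1-\lambda_t)(W,V,u)-\eta_t\widehat\nabla_{(W,V,u)},\qquad c\leftarrow c-\eta_t\widehat\nabla_c .
\]
A superscript $(t)$ denotes the value after step $t$.

\section{Main Result}

The separation has two parts. The first says that depth-two methods cannot learn $\cF$, although small depth-two networks realize it.

\begin{theorem}\label{thm:lower}
Consider a depth-two method with size $B$ and $T\ge1$ steps that uses the $(m,\tau)$-oracle, where $0<\tau\le1$ and $m\tau\ge24n^3B^6$. Then for some $\cD_A\in\cF$,
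\[
\E_{\hat f}\ \Pr_{\cD_A}\big[\hat f(x)\ne y\big]\ \ge\ \frac12-\frac1n-\frac{25n^3B^6T}{\tau}\,\Delta .
\]
For the square loss, $\Delta=2\binom nk^{-1/2}$. For the logistic loss, provided all queried networks satisfy $|g|\le H$ on $\cX$ for some $H\ge1$,
\[
\Delta=\binom nk^{-1/2}+8H\cdot2^{-n/(12H\log_2(nB))}.
\]
\end{theorem}

The condition on $m\tau$ always holds for population gradients. For finite batches it asks for noise of order $1/m$, whereas the sampling noise has order $1/\sqrt m$. Some condition is needed, because noiseless gradients of single examples reveal the examples, and Gaussian elimination then finds $A$.

The second part says that gradient descent at depth three does learn $\cF$.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ for which the following holds. Let $n\ge C$, $n^C\le q\le2^n$, $N=q^8$ and $T=2+\lceil\sqrt q\rceil$. Let $\lambda_2=1-q^{-3}$, let $\lambda_t=0$ for $t\neq2$, and let $\eta_t=q^{-5/4}$ for $t\ge3$. There are $\eta_1,\eta_2$, depending only on $n,k,q$, such that for either loss, every $\cD_A\in\cF$, every $m\ge q^8$ and every $0\le\tau\le q^{-6}$, with probability at least $1-1/q$,
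\[
\Pr_{\cD_A}\big[y\,g^{(T)}(x)\le0\big]\le2L_{\cD_A}(g^{(T)})\le q^{-1/5},
\]
and $|g^{(t)}|\le Ck^2\sqrt n\ln q$ on $\cX$ for all $t\le T$.
\end{theorem}

Thus depth three reaches any inverse-polynomial error with polynomially many parameters, examples and steps. For large $n$, Theorem~\ref{thm:lower} gives error at least $\frac12-\frac2n$ at depth two in each of these cases:
\begin{itemize}
\item \emph{Square loss:} $k=n/2$ and $B,T,1/\tau\le2^{n/20}$.
\item \emph{Logistic loss:} $k=\Theta(n^{1/10})$, $H=n^{3/4}$ and $B,T,1/\tau\le2^{n^{1/10}}$. For polynomial $q$, the depth-three network obeys the same bound on the logits.
\end{itemize}
For every polynomial $B$, a single oracle with polynomial $m$ and $1/\tau$ meets the conditions of both theorems.

As in \cite{DM}, the input distribution depends on the target. The next theorem shows that this cannot be avoided.

\begin{theorem}\label{thm:fixed}
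Fix a distribution $\mu$ on $\cX$ and a class $\mathcal C$ of functions $\cX\to\cY$, each computed by a depth-two network of size $B$. For every $\varphi:\cX\times\cY\to[-1,1]$ and $\epsilon\in(0,1]$ there are a depth-two network of size $B/\epsilon^2$, a number $\gamma_0$ and a vector $\gamma$ with $\norm\gamma_1\le2B^2/\epsilon$ such that, for all $f\in\mathcal C$,
\[
\big|\E_{\mu}\varphi(x,f(x))-\gamma_0-\ip{\gamma,\nabla_f}\big|\le\epsilon .
\]
Here $\nabla_f$ is the population gradient of this network, for either loss, when $x\sim\mu$ and $y=f(x)$.
\end{theorem}

So under a common input distribution, depth-two methods can simulate every statistical query with a polynomial loss in size and precision. This includes polynomially bounded gradients of networks of any depth. Letting the input distribution vary by a factor $1\pm1/n$ already makes the gap exponential.

\section{Proof of Theorem \ref{thm:lower}}

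We compare $\cD_A$ with a distribution that contains only the hint. Let $\cD_0$ have density $1+n^{-5}yp(x)$ with respect to the uniform distribution on $\cX\times\cY$. In this section $\E_A$ averages over all sets of size $k$.

For $\varphi:\cX\times\cY\to\R$, let $\norm\varphi_*$ be the infimum of $\sum_j|\gamma_j|$ over all representations
\[
\varphi=\sum_j\gamma_j\,\alpha_j(a,z,y)\,\beta_j(b,z,y),\qquad|\alpha_j|,|\beta_j|\le1 .
\]
This norm satisfies $\norm\varphi_\infty\le\norm\varphi_*$ and $\norm{\varphi\varphi'}_*\le\norm\varphi_*\norm{\varphi'}_*$. Every coordinate of $x$ has norm $1$, and a function of $(z,y)$ alone has $\norm\varphi_*=\norm\varphi_\infty$. The next two lemmas show that functions of small norm do not see the mask, and that neurons have small norm.

\begin{lemma}\label{lem:mask}
$|\E_U[M\varphi]|\le2^{-n/2}\norm\varphi_*$.
\end{lemma}
\begin{proof}
As a matrix indexed by $(a,b)$, the mask is the real part of the $n$-th tensor power of $(e^{i\pi st/4})_{s,t=\pm1}$. Both singular values of this $2\times2$ matrix are $\sqrt2$. Hence, for real $\alpha,\beta$ bounded by $1$, we have $|\E_{a,b}[M\alpha(a)\beta(b)]|\le4^{-n}\cdot2^{n/2}\cdot2^n$. Apply this to each term of a representation, for each $(z,y)$.
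\end{proof}

\begin{lemma}\label{lem:ridge}
Suppose that $F$ has absolute value and total variation at most $B$ on an interval containing all the values of $\ip{w,x}+c$. Then $\norm{F(\ip{w,x}+c)}_*\le(n+2)B$.
\end{lemma}
\begin{proof}
First consider $\ind[\ip{w,x}+c\ge t]$. Sort the $2^n$ values of $a$ by decreasing contribution to $\ip{w,x}$. For fixed $(b,z)$, the values of $a$ that satisfy the inequality form a prefix. A prefix is a disjoint union of dyadic blocks, at most one of each length $2^0,\dots,2^n$.

Fix a length, and give the blocks of this length independent random signs. Let $\alpha(a)$ be the sign of the block containing $a$. Let $\beta(b,z)$ be the sign of the block used by the prefix, or $0$ if there is none. Then $\E[\alpha(a)\beta(b,z)]$ is the indicator that $a$ lies in the used block, so this indicator has norm at most $1$. Summing over the lengths, every halfspace has norm at most $n+1$.

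Now let $t_0<t_1<\cdots$ be the values of $\ip{w,x}+c$. At these values, $F(t)=F(t_0)+\sum_{j\ge1}(F(t_j)-F(t_{j-1}))\ind[t\ge t_j]$. The claim follows from the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:null}
For all functions $\varphi,\tilde\varphi$ that do not depend on $A$,
\[
\E_A\big|\E_{\cD_A}\varphi-\E_{\cD_0}\varphi\big|\le\binom nk^{-1/2}\norm\varphi_\infty+2^{-n/2}\norm{\tilde\varphi}_*+\norm{\varphi-\tilde\varphi}_\infty .
\]
\end{lemma}
\begin{proof}
The density of $\cD_A$ is $(1+yf_A)(1+f_Ar_A)$. Subtracting the density of $\cD_0$ leaves
\[
f_A\cdot(y+n^{-5}p)\ +\ M\cdot n^{-2}s_A(f_A+y).
\]
The first term contributes the Fourier coefficient at $A$ of the function $z\mapsto\E_{a,b,y}[(y+n^{-5}p)\varphi]$. This function is bounded by $\norm\varphi_\infty$, since $\E_y|y+t|=1$ for $|t|\le1$. By Parseval's identity and Cauchy--Schwarz, the average absolute contribution is at most $\binom nk^{-1/2}\norm\varphi_\infty$.

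In the second term, the factor that multiplies $M$ is a function of $(z,y)$ bounded by $1$. Write $\varphi=\tilde\varphi+(\varphi-\tilde\varphi)$ and apply Lemma~\ref{lem:mask} to the first part.
\end{proof}

Fix a depth-two network of size $B$, and let $Z(x,y)=\ell'(g(x),y)\nabla_\theta g(x)\in\R^P$ be its gradient on one example. Here $P\le(d+2)B+1\le4nB$. Put $S=3n^2B^5$, so that $PS\le12n^3B^6$. We show that all the moments of $Z$ nearly agree under the two distributions.

\begin{lemma}\label{lem:moments}
For every multi-index $\nu\ne0$, we have $\E_A|\E_{\cD_A}Z^\nu-\E_{\cD_0}Z^\nu|\le\Delta S^{|\nu|}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ridge}, the network and its partial derivatives satisfy
\begin{equation}\label{eq:norms}
\norm g_*\le(n+3)B^3,\qquad\norm{\partial_ig}_*\le(n+2)B^2 .
\end{equation}
For the square loss, $Z_i=(g-y)\partial_ig$ has norm at most $(n+4)(n+2)B^5\le S$. Hence $\norm{Z^\nu}_*\le S^{|\nu|}$. Apply Lemma~\ref{lem:null} with $\varphi=\tilde\varphi=Z^\nu$, and use $\binom nk\le2^n$. For the logistic loss, $\tilde\varphi$ is a polynomial approximation, which is given in the appendix.
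\end{proof}

\begin{lemma}\label{lem:tv}
Let $O_A$ and $O_0$ be the laws of the oracle's answer at this network under $\cD_A$ and $\cD_0$. Their total variation distance satisfies $\E_A\,\mathrm{TV}(O_A,O_0)\le2PS\Delta/\tau$.
\end{lemma}
\begin{proof}
For $m=\infty$ the two laws are Gaussians at distance at most $\norm{\E_{\cD_A}Z-\E_{\cD_0}Z}_1/\tau$, and Lemma~\ref{lem:moments} applies with $|\nu|=1$.

Let $m<\infty$. Fix a test $F:\R^P\to[0,1]$ and a vector $v_0$, and let $\xi\sim N(0,I)$. The generating function of the Hermite polynomials gives
\[
\E F(v_0+v+\tau\xi)=\E\Big[F(v_0+\tau\xi)\,e^{\ip{\xi,v}/\tau-\norm v^2/(2\tau^2)}\Big]=\sum_\nu\gamma_\nu\,(v/\tau)^\nu,
\]
where $\gamma_\nu=\E[F(v_0+\tau\xi)\mathrm{He}_\nu(\xi)]/\nu!$. By Cauchy--Schwarz, $|\gamma_\nu|\le(\nu!)^{-1/2}\le1$, and the series converges absolutely.

Switch the examples of the batch from $\cD_A$ to $\cD_0$ one at a time. At each switch, condition on the other examples, let $v_0$ be their contribution to the answer, and take $v=Z/m$. The resulting bound depends on neither $F$ nor $v_0$, so
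\[
\mathrm{TV}(O_A,O_0)\le m\sum_{\nu\ne0}(m\tau)^{-|\nu|}\big|\E_{\cD_A}Z^\nu-\E_{\cD_0}Z^\nu\big| .
\]
There are at most $P^j$ multi-indices of order $j$. By Lemma~\ref{lem:moments}, the average over $A$ is at most $m\Delta\sum_{j\ge1}(PS/(m\tau))^j$. Since $m\tau\ge2PS$, this is at most $2PS\Delta/\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Run the method on $\cD_A$ and on $\cD_0$ with the same internal randomness, and couple the answers optimally as long as the runs agree. The law of the second run does not depend on $A$, so Lemma~\ref{lem:tv} applies to each network that it queries. On average over $A$, the runs therefore differ with probability at most $24n^3B^6T\Delta/\tau$.

By \eqref{eq:corr}, a fixed classifier $\hat f$ has error $\frac12-\frac12\E_U[(f_A+r_A)\hat f]$ on $\cD_A$. By Parseval's identity and $|r_A|\le1/n$, the average of this error over $A$ is at least $\frac12-\frac1n-\Delta$. Apply this to the output of the second run and subtract the probability that the runs differ. The claimed bound holds on average over $A$, and hence for some $A$.
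\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

The proof follows the three stages of the training.

\textbf{First gradient step.} The gates of the second hidden layer are initially constant, so neither the parity nor the leak is visible. The step writes the hint $p$ into the pre-activations of this layer.

\textbf{Second gradient step.} Many gates now equal $\ind[p\ge0]$ or $\ind[p\le0]$. These functions have correlation $\Omega(n^{-1/2})$ with the mask, so the step writes the leak $s_A$ into the pre-activations. The parity becomes a linear function of the second hidden layer.

\textbf{Convergence.} After the weight decay, the hidden layers move slowly compared with the output layer. The rest of the run follows gradient descent on a convex problem.

\medskip
We write $\tO(t)$ for a scalar, vector or matrix of norm at most $n^{C'}t$, uniformly in the input and the neuron. Here $C'$ is a universal constant that does not depend on $C$, and $C$ is chosen last. Since $q\le2^n$, we have $\ln q=\tO(1)$ and $2^{-n/2}\le q^{-1/2}$. We abbreviate $L=L_{\cD_A}$. Until the last paragraph of the proof we assume that
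\begin{equation}\label{eq:err}
\norm{\widehat\nabla-\nabla L}\le1\quad\text{in every step.}
\end{equation}

Write $c=c^{(0)}$, $u^{(0)}=q^{-3/2}\hat u$ and $W^{(0)}=q^3\bar W$. Then $\hat u$ is standard Gaussian, and the entries of $\bar W$ are $N(0,\frac1{Nd})$. Define
\[
\phi(x)=\sigma(\bar Wx),\qquad K(x,x')=\E_{\omega\sim N(0,I/d)}\big[\sigma(\ip{\omega,x})\sigma(\ip{\omega,x'})\big]\in[0,\tfrac12].
\]
The following lemma computes what a neuron sees through a gate that depends only on the hint. It is proved in the appendix, as is Lemma~\ref{lem:init}.

\begin{lemma}\label{lem:kernel}
For every $G:\mathbb Z\to[0,1]$ and $x\in\cX$,
\[
\E_{(x',y')\sim\cD_A}\big[y'G(p(x'))K(x',x)\big]=\frac{\E_U[M\,G(p)]}{4dn^2}\,s_A(x)+n^{-5}\,\E_{x'\sim U}\big[p(x')G(p(x'))K(x',x)\big].
\]
Moreover, $\E_{x'\sim U}[p(x')K(x',x)]=\kappa\,p(x)$, where $\kappa\ge1/(2\pi d^2)$ depends only on $d$.
\end{lemma}

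We have $\E_UM=\cos^n(\pi/4)=2^{-n/2}$. The law of $p$ is symmetric, and $M$ is an even function of $p$ that equals $1$ at $p=0$. Hence, for both signs $\varsigma=\pm1$,
\begin{equation}\label{eq:rho}
\rho:=\E_U\big[M\,\ind[\varsigma p\ge0]\big]=\frac12\Big(2^{-n/2}+2^{-n}\binom n{n/2}\Big)\ge\frac1{2\sqrt{2n}} .
\end{equation}
The first two step sizes are
\[
\eta_1=\frac{n^5}{\kappa}\,q^{-9/2},\qquad\eta_2=\frac{4dn^2}{k\rho}\,q^{-3/2}.
\]

Call a neuron $i\in[q]$ \emph{regular} if $|c_i+\hat u_ij|\ge q^{-1/4}$ for all even $j$ with $|j|\le n$. Put $\vartheta_i=kc_i/|\hat u_i|$. For $\varsigma=\pm1$ and $j\in\{0,2,\dots,k+1\}$, define two \emph{cells} of neurons:
\[
\big\{i:\varsigma\hat u_i\in[1,2],\ \vartheta_i-j\in[\tfrac18,\tfrac14]\big\},\qquad
\big\{i:\varsigma\hat u_i\in[1,2],\ \vartheta_i-j\in[\tfrac12,\tfrac58]\big\}.
\]
These $2k+6$ cells are disjoint.

\begin{lemma}\label{lem:init}
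With probability at least $1-\frac1{2q}$, the initialization has the following properties.
\begin{enumerate}
\item $\norm{\bar W}\le2$, $\norm{V^{(0)}}\le1$, $\norm c,\norm{\hat u}\le2\sqrt q$, and $\norm c_\infty,\norm{\hat u}_\infty\le n$.
\item $|\ip{\phi(x),\phi(x')}-K(x,x')|\le1/q$ for all $x,x'$. In particular, $\norm{\phi(x)}\le1$.
\item $\norm{h^{(0)}(x)-c}\le1/q$ for all $x$.
\item At most $(n+2)q^{3/4}$ neurons are not regular.
\item Every cell contains at least $J$ neurons, where $J=\Theta(q/k)$.
\end{enumerate}
\end{lemma}

Fix such an initialization. Let $e=-\ell'(g(x),y)$, so that $|e-y|\le|g(x)|$. The gradient with respect to row $i$ of $V$ is given by
\begin{equation}\label{eq:row}
-\nabla_{v_i}L=u_i\,\E_{\cD_A}\big[e\,\ind[h_i(x)>0]\,\sigma(Wx)\big].
\end{equation}
Whenever $g=\tO(1)$, the chain rule gives
\begin{equation}\label{eq:grads}
\nabla_uL=\tO(\max_x\norm{h(x)}),\quad\nabla_cL=\tO(\norm u),\quad\nabla_VL=\tO(\norm u\norm W),\quad\nabla_WL=\tO(\norm u\norm V).
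\end{equation}
The same bounds hold for the gradient on any single example.

\subsection{First Gradient Step}

\begin{lemma}\label{lem:first}
We have $W^{(1)}=W^{(0)}+\tO(q^{-9/2})$, $c^{(1)}=c+\tO(q^{-9/2})$, $u^{(1)}=u^{(0)}+\tO(q^{-4})$ and $\norm{V^{(1)}}\le2$. Also $h^{(1)}=\tO(\sqrt q)$ and $g^{(1)}=\tO(q^{-1/2})$. For every regular neuron $i$ and every $x$,
\[
\ind[h_i^{(1)}(x)>0]=G_i(p(x)),\qquad\text{where } G_i(j)=\ind[c_i>0]\,\ind[c_i+\hat u_ij>0].
\]
\end{lemma}
\begin{proof}
Since $\norm{u^{(0)}}\le2/q$ and $\norm{h^{(0)}}\le3\sqrt q$, we have $|g^{(0)}|\le6q^{-1/2}$. By \eqref{eq:grads}, the initial gradients with respect to $V$, $u$, $W$ and $c$ are $\tO(q^2)$, $\tO(\sqrt q)$, $\tO(1/q)$ and $\tO(1/q)$. Together with \eqref{eq:err} and $\eta_1=\tO(q^{-9/2})$, this gives the bounds on the parameters. It also gives $V^{(1)}=V^{(0)}-\eta_1\nabla_VL+\tO(q^{-9/2})$ and $\sigma(W^{(1)}x)=q^3\phi(x)+\tO(q^{-9/2})$. By property 3 of the initialization,
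\[
h^{(1)}(x)=c-\eta_1q^3(\nabla_VL)\,\phi(x)+\tO(1/q).
\]
This is $\tO(\sqrt q)$, and so $g^{(1)}=\tO(q^{-1/2})$.

Let $i$ be regular. Then $|c_i|\ge q^{-1/4}$, so its initial gate is the constant $\ind[c_i>0]$. By \eqref{eq:row}, property 2, and $e=y+O(q^{-1/2})$,
\[
h_i^{(1)}(x)=c_i+\ind[c_i>0]\,\hat u_i\,\frac{n^5}\kappa\,\E_{\cD_A}[y'K(x',x)]+\tO(q^{-1/2}).
\]
Apply Lemma~\ref{lem:kernel} with $G=1$. Since $\E_UM\le q^{-1/2}$, we obtain
\[
h_i^{(1)}(x)=c_i+\ind[c_i>0]\,\hat u_i\,p(x)+\tO(q^{-1/2}).
\]
The error term is smaller than $q^{-1/4}$, so by regularity it does not affect the sign.
\end{proof}

\subsection{Second Gradient Step}

\begin{lemma}\label{lem:second}
We have $W^{(2)}=\tO(1)$, $V^{(2)}=\tO(\sqrt q)$, $u^{(2)}=\tO(1/q)$ and $\norm{h^{(2)}(x)}=O(\sqrt{nq})$. For every $i$,
\[
h_i^{(2)}(x)=c_i+\hat u_i\,t_i(x)/k+\tO(q^{-3/2}),
\]
where the function $t_i$ depends on $i$ only through the gate $\ind[h_i^{(1)}>0]$. If $i$ is regular, then for all $x$,
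\[
\big|t_i(x)-\rho^{-1}\E_U[M\,G_i(p)]\,s_A(x)\big|\le\tfrac14 .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:first} and \eqref{eq:grads}, the four gradients obey the same bounds as in the first step. We have $\eta_2=\tO(q^{-3/2})$, and the weight decay multiplies the weights by $q^{-3}$. Hence
\[
W^{(2)}=\bar W+\tO(q^{-3/2}),\qquad c^{(2)}=c+\tO(q^{-3/2}),\qquad u^{(2)}=\tO(1/q).
\]
Lemma~\ref{lem:first} also gives $u_i^{(1)}\sigma(W^{(1)}x)=q^{3/2}\hat u_i\phi(x)+\tO(1/q)$. So, by \eqref{eq:row},
\[
v_i^{(2)}=\frac{\hat u_i}k\,\bar v_i+\tO(q^{-3/2}),\qquad\bar v_i:=\frac{4dn^2}\rho\,\E_{\cD_A}\big[e\,\ind[h_i^{(1)}(x)>0]\,\phi(x)\big]=\tO(1),
\]
where $e$ is evaluated at $g^{(1)}$. Setting $t_i(x)=\ip{\bar v_i,\phi(x)}$ gives the formula for $h_i^{(2)}$. The bound on $V^{(2)}$ follows as well.

For a regular $i$, use $e=y+\tO(q^{-1/2})$, property 2, and Lemma~\ref{lem:kernel} with $G=G_i$. The difference in the last claim is at most
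\[
\frac{4dn^2}\rho\cdot n^{-5}\cdot\frac{\E_U|p|}2+\tO(q^{-1/2})\le\frac{12\sqrt2}n+\tO(q^{-1/2})\le\frac14,
\]
by \eqref{eq:rho} and $\E_U|p|\le\sqrt n$.

In particular, $|t_i|/k\le1/\rho+1=O(\sqrt n)$ for regular $i$. So the regular coordinates of $h^{(2)}(x)$ have total norm $O(\sqrt{nq})$. There are $\tO(q^{3/4})$ other coordinates, each of size $\tO(1)$, and their total norm is at most $\sqrt q$.
\end{proof}

Let $\psi(x)=\sigma(h^{(2)}(x))$. These features represent the parity with output weights of small norm.

\begin{lemma}\label{lem:sep}
There is $u^*$ with $\norm{u^*}=O(k^2/\sqrt q)$ such that $\ip{u^*,\psi(x)}=f_A(x)+\tO(q^{-3/2})$ for all $x$.
\end{lemma}
\begin{proof}
Let $i$ belong to a cell with sign $\varsigma$. Then $c_i+\hat u_ip=|\hat u_i|(\vartheta_i/k+\varsigma p)$ and $\frac1{8k}\le\vartheta_i/k\le\frac53$. Since $p$ is even, $i$ is regular and $G_i(p)=\ind[\varsigma p\ge0]$. By Lemma~\ref{lem:second} and \eqref{eq:rho}, all such neurons share one function $t_i=t_\varsigma$, and $|t_\varsigma-s_A|\le\frac14$. Moreover,
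\begin{equation}\label{eq:feature}
\frac k{|\hat u_i|}\,\psi_i(x)=\sigma(\vartheta_i+\varsigma t_\varsigma(x))+\tO(q^{-3/2}).
\end{equation}
Take $i$ from the first cell of $(\varsigma,j)$ and $i'$ from the second. Then $\vartheta_{i'}-\vartheta_i\ge\frac14$, and
\[
\frac{\sigma(\vartheta_{i'}+\varsigma t_\varsigma)-\sigma(\vartheta_i+\varsigma t_\varsigma)}{\vartheta_{i'}-\vartheta_i}=\ind[\varsigma s_A>-j]=:I_{\varsigma,j}.
\]
Indeed, $\varsigma s_A+j$ is odd. If it is at least $1$, both ReLU arguments are positive. If it is at most $-1$, both are negative.

For odd $l\in[1,k]$ we have $\ind[s_A=-\varsigma l]=I_{\varsigma,l+1}-I_{\varsigma,l-1}$. Since $f_A$ is a $\pm1$-valued function of $s_A$, it is a linear combination of the $I_{\varsigma,j}$ with coefficients in $[-2,2]$. Represent each $I_{\varsigma,j}$ as an average over $J$ disjoint pairs $(i,i')$, and substitute \eqref{eq:feature}. The resulting $u^*$ has at most $(2k+6)J$ nonzero entries, each of absolute value at most $8k/J$. Thus $\norm{u^*}^2=O(k^4/q)$. Also $\norm{u^*}_1=O(k^2)$, which bounds the total error from \eqref{eq:feature}.
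\end{proof}

\subsection{Convergence of Gradient Descent}

We first analyze the problem with frozen features. Let $\eta=q^{-5/4}$ and $\tilde L(u)=\E_{\cD_A}\ell(\ip{u,\psi(x)},y)$. Define $\tilde u^{(2)}=u^{(2)}$ and $\tilde u^{(t+1)}=\tilde u^{(t)}-\eta\nabla\tilde L(\tilde u^{(t)})$. The function $\tilde L$ is convex, and its gradient is Lipschitz with constant $\max_x\norm{\psi(x)}^2=O(nq)\le1/\eta$. We use two standard facts about such functions. The map $u\mapsto u-\eta\nabla\tilde L(u)$ is $1$-Lipschitz, and for every $\bar u$,
\begin{equation}\label{eq:gd}
\tilde L(\tilde u^{(T)})\le\tilde L(\bar u)+\frac{\norm{u^{(2)}-\bar u}^2}{2\eta(T-2)} .
\end{equation}

\begin{lemma}\label{lem:frozen}
$\tilde L(\tilde u^{(T)})=\tO(q^{-1/4})$, and $\norm{\tilde u^{(t)}}=O(k^2\ln q/\sqrt q)$ for $2\le t\le T$.
\end{lemma}
\begin{proof}
Take $\bar u=u^*$ for the square loss, and $\bar u=(\ln q)u^*$ for the logistic loss. By Lemma~\ref{lem:sep}, at $\bar u$ both $\ell$ and $\ell'$ are $\tO(1/q)$ on every example. So $\tilde L(\bar u)=\tO(1/q)$ and $\nabla\tilde L(\bar u)=\tO(q^{-1/2})$. As $\eta(T-2)=\Theta(q^{-3/4})$, the first claim follows from \eqref{eq:gd}. The gradient map is $1$-Lipschitz, so
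\[
\norm{\tilde u^{(t)}-\bar u}\le\norm{u^{(2)}-\bar u}+\eta T\norm{\nabla\tilde L(\bar u)}\le\norm{\bar u}+\tO(1/q).
\]
This gives the second claim.
\end{proof}

The actual run, which updates all the layers, stays close to the frozen one.

\begin{lemma}\label{lem:track}
For $2\le t\le T$ and all $x$, we have $g^{(t)}(x)=\ip{\tilde u^{(t)},\psi(x)}+\tO(q^{-1/4})$.
\end{lemma}
\begin{proof}
Let $\delta_t$ be the distance between $(W,V,c,u)^{(t)}$ and $(W^{(2)},V^{(2)},c^{(2)},\tilde u^{(t)})$, so that $\delta_2=0$. Suppose that $\delta_t\le q^{-1/2}$. Lemmas~\ref{lem:second} and~\ref{lem:frozen} then give $h^{(t)}=h^{(2)}+\tO(1)$ and $u^{(t)}=\tO(q^{-1/2})$. Hence
\begin{equation}\label{eq:close}
g^{(t)}=\ip{u^{(t)},\psi}+\tO(q^{-1/2})=\tO(1).
\end{equation}
By \eqref{eq:grads}, the gradients with respect to $W$, $V$ and $c$ are $\tO(1)$. For the output layer,
\[
\nabla_uL-\nabla\tilde L(u^{(t)})=\E\big[\ell'(g^{(t)},y)\,(\sigma(h^{(t)})-\psi)\big]+\E\big[\big(\ell'(g^{(t)},y)-\ell'(\ip{u^{(t)},\psi},y)\big)\psi\big]=\tO(1).
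\]
By \eqref{eq:err} and the Lipschitz property of the gradient map, $\delta_{t+1}\le\delta_t+\tO(\eta)$, where the hidden factor does not depend on $t$. Since $\eta T=O(q^{-3/4})$, induction gives $\delta_t=\tO(q^{-3/4})\le q^{-1/2}$ for all $t\le T$. The claim follows from \eqref{eq:close} and $\psi=\tO(\sqrt q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemmas~\ref{lem:second}, \ref{lem:frozen} and~\ref{lem:track}, we have $|g^{(t)}|=O(k^2\sqrt n\ln q)$ for $t\ge2$. For $t\le1$ we showed that $g^{(t)}=\tO(q^{-1/2})$. On this range of outputs the loss is $\tO(1)$-Lipschitz, so
\[
L(g^{(T)})\le\tilde L(\tilde u^{(T)})+\tO(q^{-1/4})=\tO(q^{-1/4})\le\tfrac12q^{-1/5}.
\]

It remains to justify \eqref{eq:err}. The estimates at time $t$ used it only in the first $t$ steps. If it held in those steps, then by \eqref{eq:grads} every single-example gradient at time $t$ has norm $\tO(q^2)\le q^3$. The network has at most $2q^9$ parameters. So in the next step, conditionally on the past,
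\[
\E\norm{\widehat\nabla-\nabla L}^2\le q^6/m+2q^9\tau^2\le2q^{-2}.
\]
By Markov's inequality and a union bound, \eqref{eq:err} fails with probability at most $2T/q^2\le\frac1{2q}$. Together with Lemma~\ref{lem:init}, this proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:fixed}}

\begin{proof}
Write $\varphi(x,y)=\varphi_0(x)+y\varphi_1(x)$, where $|\varphi_1|\le1$, and put $\gamma_0=\E_\mu\varphi_0$. Start with $\chi=0$. While some $f\in\mathcal C$ has $|\E_\mu[(\varphi_1-\chi)f]|>\epsilon$, add $\pm\epsilon f$ to $\chi$, with the sign of this correlation. Each addition decreases $\E_\mu(\varphi_1-\chi)^2$ by more than $\epsilon^2$, so there are at most $1/\epsilon^2$ additions. At the end, every $f\in\mathcal C$ satisfies
\[
\big|\E_\mu\varphi(x,f(x))-\gamma_0-\E_\mu[\chi f]\big|\le\epsilon .
\]
Collect the hidden neurons of the added functions into one network, and set its output weights and output bias to zero. This network has size $B/\epsilon^2$. Since $\ell'(0,y)=-y$, its output-layer gradient lists, up to sign, the correlations of the target with these neurons and with the constant $1$. The function $\chi$ is a combination of the same functions, with coefficients of $\ell_1$ norm at most $\epsilon^{-2}\cdot\epsilon(B^2+B)\le2B^2/\epsilon$. Take $\gamma$ to be minus this coefficient vector, padded with zeros.
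\end{proof}

\section{Discussion and Future Work}

The depth needed to learn a function by gradient descent can exceed the depth needed to represent it, and the cost of the missing layer can be exponential. In our example, the extra layer first learns a feature on which the target does not depend at all. This feature matters only because it changes what the next gradient measures.

The result has limitations. The distribution is constructed for the purpose, the first two steps are tuned, and the polynomials in Theorem~\ref{thm:upper} are large. The restriction on the loss is also essential: Theorem~\ref{thm:lower} is false for the hinge loss used in \cite{DM}, because this loss acts as one more ReLU gate. Indeed, a depth-two network can compute $g=p$, since $a_lb_l=|a_l+b_l|-1$. If we add the neurons $\sigma(\pm z_l)$ with zero output weights, the hinge gradient reveals $\E_{\cD_A}[yz_l\ind[yp\le0]]=\rho n^{-2}\ind[l\in A]$.

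It would be interesting to find a family that is hard at depth two for every convex loss, and to prove the positive result with a constant step size. A further question is whether, for a target of depth two, the depth needed for training can be arbitrarily large.

\appendix
\section{Additional Proof Details}

\begin{proof}[Proof of Lemma \ref{lem:moments} for the logistic loss]
We use Bernstein's theorem \cite[Theorems 8.1 and 8.2]{Tre}. Suppose that $F$ is analytic and bounded by $1$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho>1$. Then its Chebyshev coefficients are bounded by $2$, and its Chebyshev truncation $F_D$ of degree $D$ satisfies $|F-F_D|\le2\varrho^{-D}/(\varrho-1)$ on $[-1,1]$.

Let $j=|\nu|$. Since $\ell'(g,y)=-2y/(1+e^{yg})$, we have $Z^\nu=F(yg/H)\,Q$, where
\[
F(t)=(1+e^{Ht})^{-j},\qquad Q=(-2y)^j(\nabla_\theta g)^\nu .
\]
By \eqref{eq:norms}, $\norm Q_*\le S^j$. In the strip $|\mathrm{Im}\,t|\le1/H$, the real part of $e^{Ht}$ is positive, so $F$ is analytic and bounded by $1$ there. This strip contains the ellipse with $\varrho=1+1/H$. Hence $|F-F_D|\le2H\cdot2^{-D/H}$ on $[-1,1]$.

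Let $R=(n+3)B^3$, so that $\norm{yg/H}_*\le R$. The Chebyshev recurrence $T_{i+1}(t)=2tT_i(t)-T_{i-1}(t)$ gives $\norm{T_i(yg/H)}_*\le(3R)^i\le(nB)^{3i}$. Take $D=\lfloor n/(12\log_2(nB))\rfloor$. Then $\norm{F_D(yg/H)}_*\le4(nB)^{3D}\le4\cdot2^{n/4}$. Lemma~\ref{lem:null}, with $\varphi=Z^\nu$ and $\tilde\varphi=F_D(yg/H)\,Q$, gives the bound
\[
S^j\Big(\binom nk^{-1/2}+4\cdot2^{-n/4}+4H\cdot2^{-n/(12H\log_2(nB))}\Big)\le\Delta S^j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Since $\sigma(t)-\sigma(-t)=t$, we have
\[
K(x',x)-K(-x',x)=\E_\omega\big[\ip{\omega,x'}\,\sigma(\ip{\omega,x})\big]=\frac{\ip{x',x}}{2d}.
\]
So every odd function $F$ on $\cX$ satisfies
\[
\E_{x'\sim U}[F(x')K(x',x)]=\frac1{4d}\,\big\langle\E_{x'\sim U}[F(x')x'],\,x\big\rangle .
\]
Take $F=(f_A+n^{-2}Ms_A)\,G(p)$. It is odd, because $k$ is odd and $p(-x)=p(x)$. As $k\ge3$, the function $f_AG(p)$ is uncorrelated with every coordinate. The function $MG(p)s_A$ has correlation $\E_U[MG(p)]$ with $z_l$ for $l\in A$, and correlation zero with all other coordinates. With \eqref{eq:corr}, this proves the first claim.

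For the second claim, write $K(x',x)=\sum_{j\ge0}\gamma_j^2(\ip{x',x}/d)^j$, where the $\gamma_j$ are the coefficients of $\sigma$ in the orthonormal Hermite basis \cite{DFS}. Here $\sum_j\gamma_j^2=\frac12$ and $\gamma_2^2=\frac1{4\pi}$. Substitute $x'_l=x_l\varepsilon_l$, where $\varepsilon$ is uniform on $\{\pm1\}^d$. For $l\ne l'$ we get $\E[x'_lx'_{l'}K(x',x)]=\kappa\,x_lx_{l'}$, with
\[
\kappa=\sum_{j\ge0}\gamma_j^2\,d^{-j}\,\E\big[\varepsilon_1\varepsilon_2(\varepsilon_1+\dots+\varepsilon_d)^j\big].
\]
All the terms are nonnegative, and the term $j=2$ equals $1/(2\pi d^2)$. Summing over the monomials $a_lb_l$ of $p$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:init}]
We use the tail bound $\Pr[\chi_j^2>4j]\le e^{-j/2}$.
\begin{enumerate}
\item We have $\E\norm{\bar W}^2=1$, $\E\norm{V^{(0)}}^2=1/q$ and $\E\norm c^2=\E\norm{\hat u}^2=q$. So the four Euclidean bounds fail with total probability at most $4e^{-q/2}$. The coordinate bounds fail with probability at most $4qe^{-n^2/2}$.
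\item The quantity $\ip{\phi(x),\phi(x')}$ is an average of $N$ independent variables with mean $K(x,x')$ and bounded sub-exponential norm. By Bernstein's inequality and a union bound, the property fails with probability at most $2\cdot4^de^{-\Omega(N/q^2)}$.
\item Condition on $\bar W$ satisfying property 2. The vector $h^{(0)}(x)-c=q^3V^{(0)}\phi(x)$ has independent centered Gaussian coordinates with variance at most $q^{-4}$. Its norm exceeds $2q^{-3/2}$ for some $x$ with probability at most $2^de^{-q/2}$.
\item Condition on $\hat u_i$. The density of $c_i$ is below $\frac12$, so neuron $i$ is not regular with probability at most $(n+1)q^{-1/4}$. By Hoeffding's inequality, the property fails with probability at most $e^{-2\sqrt q}$.
\item The event $\varsigma\hat u_i\in[1,2]$ has constant probability. Given such a $\hat u_i$, membership in a cell requires $c_i$ to lie in a subinterval of $[0,4]$ of length at least $\frac1{8k}$. So each neuron belongs to a given cell independently with probability $\Omega(1/k)$. By the Chernoff bound, for a suitable $J=\Theta(q/k)$ the property fails with probability at most $(2k+6)e^{-\Omega(q/k)}$.
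\end{enumerate}
Since $n\ge C$ and $n^C\le q\le2^n$, these probabilities sum to less than $\frac1{2q}$.
\end{proof}

\end{document}
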